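# Tracking Unpredictable Concept Drift Through Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss-based drift detectors measure change by how fast a frozen predictor deteriorates, while the theory of learning under drift asks the distribution itself to move slowly. We study streams in which the expected value of every frozen $[0,1]$-valued loss changes by at most $\Delta$ per step. The unpredictable part of the drift may be arbitrarily large.

Suppose the examples are independent given their distributions. For every binary class of finite VC dimension $d\ge1$, and all $\Delta$ below a threshold depending on $d$, we prove that the optimal long-run excess error is $\Theta((d\Delta)^{1/3})$. This is the classical rate for drift that is slow in total variation. Empirical risk minimization can fail in our model. The main tool is a repair that adds resampled old examples with random signs to the objective. This repair alone drives the excess error to zero with $\Delta$ for every bounded loss class with vanishing Rademacher complexity.

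Independence is essential. If the distribution may react to past examples, the optimal excess error of a nontrivial binary class is of order $\Delta^{1/3}$ when its Littlestone dimension is finite, and equals $1/2$ otherwise.

## 1. Introduction

A model that serves a data stream, such as a fraud filter or a recommender, is usually judged by how quickly it ages once training stops. Harel et al. (2014) turned this into a definition. For them, a concept drift is a change in the risk of a previously trained predictor, and changes of the distribution that leave this risk alone should be ignored. They detect such drifts by resampling the stream.

The purpose of detection is to maintain an accurate model. The known guarantees for that task rest on a different notion of slow change, typically
$$\|\mathcal D_{t+1}-\mathcal D_t\|_{TV}\le\Delta,$$
where $\mathcal D_t$ generates the $t$-th example. Slow aging gives much less. Even if every predictor frozen at time $t$ ages by at most $\Delta$ in expectation, under every $[0,1]$-valued loss, we know only that
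$$\big\|\mathbb E[\mathcal D_{t+1}\mid\text{past}]-\mathcal D_t\big\|_{TV}\le\Delta .$$
Consecutive distributions may then be nearly singular at every step. This paper asks whether an accurate model can still be maintained.

A predictor that is good now will stay good for a while. The difficulty is finding one. The learner sees a single example from each distribution, and its choice depends on the very fluctuations that it must survive. Even for intervals on the line, a predictor with no errors on the entire past can have constant risk.

We answer the question for every binary class.

- If the examples are independent given their distributions, as in the model of Harel et al., tracking is possible exactly when the VC dimension is finite. For small $\Delta$, the optimal rate equals the classical one up to a universal constant (Theorem 6).
- If the distribution can react to the examples, tracking is possible exactly when the Littlestone dimension is finite (Theorem 7).

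The first result rests on a resampling procedure that applies to general bounded losses (Theorem 4). It minimizes the loss on one block of the stream, plus the losses of a few older examples taken with random signs. In classification, a negative sign amounts to flipping a label. The procedure also gives a test for whether a deployed predictor should be replaced (Section 3).

### 1.1. Related Work

Learning under slow drift goes back to Bartlett (1992) and Helmbold & Long (1994). For independent examples whose distribution moves by at most $\Delta$ per step, the optimal excess error is $\Theta((d\Delta)^{1/3})$ (Barve & Long, 1997; Long, 1999). Mohri & Muñoz Medina (2012) replace total variation by the largest change of risk over the class, and Mazzetto & Upfal (2023) adapt to an unknown amount of such drift. These are the closest results to ours. They charge for the realized movement of the distribution, and give no vanishing bound in our model (Proposition 3).

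Dependent streams have been treated under mixing (Hanneke & Yang, 2019), under a limit on the number of distinct distributions (Wu et al., 2023), and through sequential complexities (Kuznetsov & Mohri, 2018; Dawid & Tewari, 2020). Worst-case sequential complexities are not controlled by the VC dimension. For $\Delta=0$, our streams are conditionally identically distributed in the sense of Berti et al. (2004). Each such stream is asymptotically exchangeable, but that fact gives no rate that is uniform over streams. We know of no earlier uniform guarantee for general VC classes in our model.

Our procedure is a form of following the perturbed leader (Kalai & Vempala, 2005). Randomly labeled inputs were used as perturbations by Cesa-Bianchi & Shamir (2011), Rakhlin et al. (2012) and Block et al. (2022). Those methods draw on the future inputs, a known distribution, or a dominating measure, none of which is available here.

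To reach the optimal rate we also use boosting by majority (Freund, 1995), enumeration of labelings (Hopkins et al., 2022), chained forecasters (Cesa-Bianchi & Lugosi, 1999) and the Prod update (Cesa-Bianchi et al., 2007). The shrinking windows in the proof of Theorem 7 are inspired by Drucker (2013) and Qiao & Valiant (2019).

## 2. Tracking Scheme

A prediction problem consists of a standard Borel example space $\mathcal Z$, a class $\mathcal H$, and a loss $\ell(h,z)\in[0,1]$. We make the customary measurability assumptions, and assume that weighted empirical losses attain their minima, as they always do for the zero-one loss.

**Definition 1 (Streams).** A *stream* consists of a filtration $(\mathcal I_t)$, distributions $\mathcal D_t$ that are $\mathcal I_t$-measurable, and examples $z_t$ that are $\mathcal I_{t+1}$-measurable, such that $z_t$ has law $\mathcal D_t$ given $\mathcal I_t$.

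The stream is *independent* if there is a filtration $(\mathcal G_t)$, called the environment, such that $\mathcal D_t$ is $\mathcal G_t$-measurable, $\mathcal I_t=\sigma(\mathcal G_t,z_1,\dots,z_{t-1})$, and given $\mathcal G_\infty$ the examples are independent with laws $\mathcal D_t$.

**Definition 2 (Predictable drift).** A stream has *predictable drift at most $\Delta$* if, almost surely for all $t$,
$$\big\|\mathbb E[\mathcal D_{t+1}\mid\mathcal I_t]-\mathcal D_t\big\|_{TV}\le\Delta .$$

The definition covers classical slow drift, and arbitrary abrupt changes that occur with probability $\Delta$ per step. It also covers any martingale fluctuation of the distribution, such as a population that reproduces by sampling from itself.

Write $R_t(h)=\mathbb E_{z\sim\mathcal D_t}\ell(h,z)$, $R_t^*=\inf_{h\in\mathcal H}R_t(h)$ and $r_t=\mathbb E R_t^*$. A learner chooses $f_t$ from $z_1,\dots,z_{t-1}$ and independent random bits. In the analysis we include these bits in $\mathcal I_1$. The learner's *tracking error* is
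$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big(\mathbb E\,\ell(f_t,z_t)-r_t\big).$$
The benchmark is thus the best hypothesis at each separate step.

Let $e_{\rm ind}(\Delta)$ be the minimax tracking error over independent streams with predictable drift at most $\Delta$. Let $e_{\rm all}(\Delta)$ be the same quantity without independence. In both cases the learner may know $\Delta$ and may predict outside $\mathcal H$.

Two consequences of the definitions are used throughout. If $s\le t$ and $\varphi:\mathcal Z\to[0,1]$ is determined by $\mathcal I_s$, then
$$\big|\mathbb E[\varphi(z_t)\mid\mathcal I_s]-\mathcal D_s(\varphi)\big|\le(t-s)\Delta,\qquad\text{and hence}\qquad r_t\le r_s+(t-s)\Delta. \tag{1}$$
In an independent stream, the law of $z_1,\dots,z_s$ given $\mathcal G_\infty$ is $\mathcal G_s$-measurable. Therefore
$$\mathbb E[\mathcal D_t\mid\mathcal I_s,z_s]=\mathbb E[\mathcal D_t\mid\mathcal G_s]. \tag{2}$$

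We treat purely unpredictable drift first, then add a slow predictable part, and finally allow feedback.

### 2.1. Purely unpredictable drift

Sliding windows and forgetting factors minimize an empirical loss with nonnegative weights. That property alone guarantees nothing here, even for $\Delta=0$.

**Proposition 3 (Failure of empirical risk minimization).** *Let $\mathcal H$ be the open intervals of $\mathbb R$, with the zero-one loss. For every $\Delta\in[0,1)$ there are an independent stream with predictable drift at most $\Delta$ and a learner that fits all past examples perfectly, yet has tracking error at least $(1-\Delta)/3$. On this stream, $\sup_h|R_t(h)-R_s(h)|\ge5/6$ whenever $s<t$.*

*Proof.* All labels are negative, so the empty interval has zero risk. The input $x_t$ is uniform on an interval $I_t$, with $I_1=[0,1]$. With probability $\Delta$, set $I_{t+1}=[2t,2t+1]$. Otherwise let $I_{t+1}$ be a uniformly chosen one of the six equal parts of $I_t$. Definition 2 holds, and the interior of $I_t$ witnesses the last claim.

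Let $f_t$ be the open interval from $x_{t-1}$ to the nearest past input on its right, or to $\infty$ if there is none. It contains no past input. With probability at least $1-\sum_{j\ge1}6^{-j}=4/5$, no input before $x_{t-1}$ lies in $I_{t-1}$. Given this, with probability $(1-\Delta)\cdot5/12$ the interval $I_t$ is a part of $I_{t-1}$ to the right of $x_{t-1}$. In that case $R_t(f_t)=1$. ∎

Algorithm 1 perturbs the objective with old examples. Informally, a class that is free to misbehave on the next example is made to spend that freedom on the old ones.

**Algorithm 1: Signed Resampling**

> **Input:** integers $k,K\ge1$ and examples $z_1,\dots,z_N$, where $N=kK$.
>
> 1. For $i=0,\dots,k-1$, let $B_i=\{iK+1,\dots,(i+1)K\}$. Draw an index $u_i\in B_i$ and a sign $\xi_i\in\{\pm1\}$, all uniformly and independently.
> 2. Draw $j$ uniformly from $\{0,\dots,k-1\}$.
> 3. **Return** any minimizer over $h\in\mathcal H$ of
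> $$\frac1K\sum_{t\in B_j}\ell(h,z_t)+\frac2k\sum_{i<j}\xi_i\,\ell(h,z_{u_i}).$$

The analysis uses the ordinary worst-case Rademacher complexity,
$$\mathrm{Rad}(n)=\sup_{z_1,\dots,z_n}\mathbb E_\xi\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\xi_i\,\ell(h,z_i)\Big|.$$
The remaining results of this section are proved in the supplementary material.

**Theorem 4 (Learning under unpredictable drift).** *On an independent stream with zero predictable drift, the output $f$ of Algorithm 1 satisfies*
$$\mathbb E\,\ell(f,z_{N+1})-r_{N+1}\le2(r_1-r_{N+1})+6\,\mathrm{Rad}(k)+2k\,\mathrm{Rad}(K).$$

The three terms behave as follows.

1. The difference $r_1-r_{N+1}$ is the expected improvement of the best risk during the window. It is zero if the labels come from a member of $\mathcal H$, and it telescopes along a long stream.
2. The term $\mathrm{Rad}(k)$ measures the capacity of the class to fit the resampled examples.
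3. The term $k\,\mathrm{Rad}(K)$ is the sampling error within blocks. It is small when $K$ is large relative to $k$.

No term involves the distance between the realized distributions.

### 2.2. Slow predictable drift

**Corollary 5 (General losses).** *Let $f_t$ be the output of Algorithm 1 on $z_{t-N},\dots,z_{t-1}$. On an independent stream with predictable drift at most $\Delta$,*
$$\frac1T\sum_{t=N+1}^{N+T}\mathbb E\big[R_t(f_t)-R_t^*\big]\le\varepsilon_T:=6\,\mathrm{Rad}(k)+2k\,\mathrm{Rad}(K)+3N^2\Delta+\frac{2N}T .$$
*In particular, if $\mathrm{Rad}(n)\to0$, then $e_{\rm ind}(\Delta)\to0$ as $\Delta\to0$.*

For classification, using Algorithm 1 as a weak learner gives the optimal rate.

**Theorem 6 (Optimal tracking of independent streams).** *Let $\mathcal H$ be a binary class of VC dimension $d\ge1$, with the zero-one loss, and let $0<\Delta\le1/3$. There is a universal constant $C$ such that:*

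*(a) If $d<\infty$, then*
$$e_{\rm ind}(\Delta)\le C\Big[\big(d\log_2(2d)\,\Delta\big)^{1/3}+d^4\sqrt\Delta\,\ln^2(1/\Delta)\Big].$$

*(b) If $d<\infty$ and $\Delta\le\Delta_0(d)$, where $\Delta_0(d)>0$ depends only on $d$, then*
$$\tfrac18(d\Delta)^{1/3}\le e_{\rm ind}(\Delta)\le C(d\Delta)^{1/3}.$$

*(c) If $d=\infty$, then $e_{\rm ind}(\Delta)\ge1/10$.*

No assumption is made on the label noise. The learner behind the upper bounds is randomized and predicts outside $\mathcal H$.

### 2.3. Drift with feedback

In applications such as fraud, the next distribution may depend on the examples already drawn. The relevant parameter then changes. Consider a complete binary tree whose internal nodes are inputs, with the two edges leaving each node carrying the two labels. The *Littlestone dimension* of $\mathcal H$ is the largest depth of such a tree in which every root-to-leaf path agrees with some member of $\mathcal H$.

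**Theorem 7 (Tracking with feedback).** *Let $\mathcal H$ be a binary class of Littlestone dimension $L\ge1$, with the zero-one loss, and let $0<\Delta\le1/3$. If $L<\infty$, then for a universal constant $C$,*
$$\tfrac18\Delta^{1/3}\le e_{\rm all}(\Delta)\le C(L\Delta)^{1/3}.$$
*If $L=\infty$, then $e_{\rm all}(\Delta)=1/2$.*

Linear classifiers in any fixed dimension have finite VC dimension and infinite Littlestone dimension. They can be tracked at the classical rate on independent streams. Under feedback, no learner beats a coin flip in the worst case.

## 3. Test Procedure

The tracker gives a test of whether a deployed predictor $f$, fixed in advance, should be replaced. Take $f_t$ from Corollary 5. With sums over $t=N+1,\dots,N+T$, define
$$S=\frac1T\sum_t\big(R_t(f)-R_t^*\big),\qquad \hat S=\frac1T\sum_t\big(\ell(f,z_t)-\ell(f_t,z_t)\big).$$
Given a tolerance $\theta$ and a level $\delta$, let $b=\sqrt{2\ln(1/\delta)/T}$, and raise an alarm if $\hat S>\theta+b$.

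**Corollary 8 (Detection).** *On every stream, $\mathbb P(\text{alarm and }S\le\theta)\le\delta$. On an independent stream with predictable drift at most $\Delta$,*
$$\mathbb P\big(\text{no alarm and }S>\theta+2b+\varepsilon_T/\delta\big)\le2\delta .$$

*Proof.* Write $\hat S=S-G+M$, where $G=\frac1T\sum_t(R_t(f_t)-R_t^*)\ge0$. Then $M$ is an average of martingale differences, each with conditional range at most 2. By the Azuma–Hoeffding inequality, each of the events $M>b$ and $M<-b$ has probability at most $\delta$. This gives the first claim. For the second, Corollary 5 and Markov's inequality also give $\mathbb P(G>\varepsilon_T/\delta)\le\delta$. ∎

## 4. Discussion

For independent streams, the results support measuring drift through the losses of frozen predictors. At small drift rates, a bound on expected aging yields the same worst-case classification rate as a bound on the whole movement of the distribution. Collecting this benefit takes more than minimizing the loss on recent data, and feedback removes it for classes of infinite Littlestone dimension.

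Three questions remain open. First, the threshold $\Delta_0(d)$ from our proof is exponentially small in $d\log d$. Part (a) of Theorem 6 loses only a factor $(\log 2d)^{1/3}$ once $\Delta$ is polynomially small in $d$, but we do not know the optimal rate for larger $\Delta$. Second, Algorithm 1 needs one weighted minimization, whereas the rate-optimal learner enumerates labelings. An efficient learner with the optimal rate would be valuable. Third, Definition 2 controls all frozen bounded losses. We do not know whether it suffices, for VC classes, to control only the losses of members of $\mathcal H$.

## Supplementary Material

We use three published facts.

**(F1)** If $z_1,\dots,z_K$ are independent with risks $R_1,\dots,R_K$, then $\mathbb E\sup_h|\frac1K\sum_t(\ell(h,z_t)-R_t(h))|\le2\,\mathrm{Rad}(K)$ (van der Vaart & Wellner, 1996).

**(F2)** A class of VC dimension $d\ge1$ induces at most $(n+1)^d$ labelings of $n$ points, and satisfies $\mathrm{Rad}(n)\le C_0\sqrt{d/n}$ for a universal $C_0\ge1$. In the disagreement distance of any empirical measure, it has an $\varepsilon$-cover of size at most $e(d+1)(2e/\varepsilon)^d$ (Haussler, 1995; van der Vaart & Wellner, 1996).

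**(F3)** A class of Littlestone dimension $L$ has a randomized online learner with expected regret $O(\sqrt{Ln})$ on every sequence of length $n$ (Alon et al., 2021).

### A. Proof of Theorem 4

View each example as the function $\ell_z=\ell(\cdot,z)$ on $\mathcal H$. For a bounded function $\mu$ on $\mathcal H$, let $\|\mu\|$ be its supremum norm and let $\Phi(\mu)=\inf_h\mu(h)$. The map $\Phi$ is concave and 1-Lipschitz. It satisfies Jensen's inequality $\mathbb E\Phi(\mu)\le\Phi(\mathbb E\mu)$, also conditionally.

Put $\lambda=1/k$, $s_j=jK+1$, $z^*=z_{N+1}$ and $\rho=2\,\mathrm{Rad}(k)$. For $0\le j\le k$, define
$$A_j=2\lambda\sum_{i<j}\xi_i\,\ell_{z_{u_i}},\qquad a_j=\mathbb E\,\Phi(R_{s_j}+A_j).$$
Averaging over the later signs gives $\mathbb E\|A_j\|\le\mathbb E\|A_k\|\le\rho$. By (1), $r_t$ is nonincreasing. Hence
$$a_0=r_1,\qquad a_j\le r_1+\rho,\qquad a_k\ge r_{N+1}-\rho. \tag{3}$$

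Fix $j<k$. Let $\mu_j=\frac1K\sum_{t\in B_j}\ell_{z_t}+A_j$, and let $f^j$ be the minimizer returned when the algorithm draws $j$. Evaluating $\mu_j-\lambda\ell_{z^*}$ at $f^j$ gives
$$\lambda\,\ell(f^j,z^*)\le\Phi(\mu_j)-\Phi(\mu_j-\lambda\ell_{z^*}). \tag{4}$$
Since $\mathbb E[\mu_j\mid\mathcal I_{s_j}]=R_{s_j}+A_j$, we have $\mathbb E\Phi(\mu_j)\le a_j$. We bound $\mathbb E\Phi(\mu_j-\lambda\ell_{z^*})$ from below in four steps.

*Step 1: split the block.* Apply (F1) conditionally on the environment, and then use concavity:
$$\mathbb E\Phi(\mu_j-\lambda\ell_{z^*})\ge\frac1K\sum_{u\in B_j}\mathbb E\Phi(R_u+A_j-\lambda\ell_{z^*})-2\,\mathrm{Rad}(K).$$

*Step 2: replace the test example by a past one.* Fix $u\in B_j$. Both $R_u$ and $A_j$ are $\mathcal I_u$-measurable. Given $\mathcal I_u$, both $z^*$ and $z_u$ have law $\mathcal D_u$. With $\nu=(1-\lambda)R_u+A_j$, it follows that
$$\mathbb E\Phi(R_u+A_j-\lambda\ell_{z^*})=\mathbb E\Phi\big(\nu+\lambda(R_u-\ell_{z_u})\big).$$

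*Step 3: symmetrize.* Let $z'$ be an independent copy of $z_u$ given $\mathcal I_u$. By Jensen's inequality and concavity,
$$\begin{aligned}\mathbb E\Phi\big(\nu+\lambda(R_u-\ell_{z_u})\big)&\ge\mathbb E\Phi\big(\nu+\lambda(\ell_{z'}-\ell_{z_u})\big)\\&\ge\tfrac12\mathbb E\Phi(\nu+2\lambda\ell_{z'})+\tfrac12\mathbb E\Phi(\nu-2\lambda\ell_{z_u})\\&=\mathbb E\Phi\big((1-\lambda)R_u+A^u\big),\end{aligned}$$
where $A^u=A_j+2\lambda\xi_j\ell_{z_u}$. Since $(1-\lambda)R_u+A^u=(1-\lambda)(R_u+A^u)+\lambda A^u$, the last expression is at least
$$(1-\lambda)\,\mathbb E\Phi(R_u+A^u)-\lambda\,\mathbb E\|A^u\|.$$

*Step 4: move to the next block.* The function $A^u$ is determined by $(\mathcal I_u,z_u)$. By (2), $\mathbb E[R_{s_{j+1}}\mid\mathcal I_u,z_u]=R_u$. Jensen's inequality therefore gives
$$\mathbb E\Phi(R_u+A^u)\ge\mathbb E\Phi(R_{s_{j+1}}+A^u).$$

Averaging over $u\in B_j$ is the same as substituting the random index $u_j$, which turns $A^u$ into $A_{j+1}$. The four steps yield
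$$\mathbb E\Phi(\mu_j-\lambda\ell_{z^*})\ge(1-\lambda)a_{j+1}-\lambda\rho-2\,\mathrm{Rad}(K).$$
Together with (4), this gives
$$\lambda\,\mathbb E\,\ell(f^j,z^*)\le a_j-a_{j+1}+\lambda(a_{j+1}+\rho)+2\,\mathrm{Rad}(K).$$
Sum over $j<k$ and apply (3):
$$\mathbb E\,\ell(f,z^*)\le2r_1-r_{N+1}+3\rho+2k\,\mathrm{Rad}(K).\qquad∎$$

### B. Proof of Corollary 5

**Lemma 9 (Removing the predictable part).** *Take an independent stream with predictable drift at most $\Delta$. Fix $n$, and put $\tilde{\mathcal D}_t=\mathbb E[\mathcal D_{n+1}\mid\mathcal G_t]$ for $t\le n+1$. There is an independent stream $(\tilde z_t)$ with these laws and zero predictable drift such that $\tilde z_{n+1}=z_{n+1}$. Given $\mathcal G_\infty$, the pairs $(z_t,\tilde z_t)$ are independent, the law of the $t$-th pair is $\mathcal G_t$-measurable, and $z_t\ne\tilde z_t$ has probability at most $n\Delta$.*

*Proof.* The sequence $\tilde{\mathcal D}_t$ is a martingale. By (1) and (2), $\|\tilde{\mathcal D}_t-\mathcal D_t\|_{TV}\le n\Delta$. Given the environment, couple each pair maximally and independently. ∎

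Apply the lemma with $n=N$. The two training sequences differ with probability at most $N^2\Delta$. The best risks of the two streams differ by at most $N\Delta$ at time 1 and agree at time $N+1$. Theorem 4 then gives
$$\mathbb E\,\ell(f_{N+1},z_{N+1})-r_{N+1}\le2(r_1-r_{N+1})+6\,\mathrm{Rad}(k)+2k\,\mathrm{Rad}(K)+3N^2\Delta .$$
The same bound holds for every shifted window. Since $\sum_{t=N+1}^{N+T}(r_{t-N}-r_t)\le N$, averaging proves the inequality. For the last claim, choose $k$ large, then $K$ large, then $\Delta$ small. ∎

### C. Proof of Theorem 6

Labels are $\pm1$, and $P_t$ denotes the input marginal of $\mathcal D_t$. Streams in this section are independent, with predictable drift at most $\Delta$.

#### C.1. Noise-free labels

**Lemma 10.** *For every $\varepsilon\in(0,1/2]$ there is a randomized rule that uses $n=n(\varepsilon)=O(d^4\varepsilon^{-1}\ln^2(2/\varepsilon))$ labeled examples and has the following property. Suppose $12n^2\Delta\le1$, and let $g\in\mathcal H$ be $\mathcal G_1$-measurable. Given $(x_t,g(x_t))_{t\le n}$, the rule returns a classifier $\hat g$ with $\mathbb E P_{n+1}(\hat g\ne g)\le\varepsilon$.*

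*Proof.* Set $k=\lceil(96C_0)^2d\rceil$, $K=k^3$ and $m=k^4$. By Theorem 4 and (F2), Algorithm 1 with $m$ examples has expected error at most $8C_0\sqrt{d/k}\le1/12$ on any independent stream that has zero predictable drift and is labeled by a member of $\mathcal H$.

*The rule.* Use $I=\lceil8\ln(2/\varepsilon)\rceil$ consecutive phases of length $n_0=\lceil96mI/\varepsilon\rceil$, so that $n=In_0$. Phase $i$ produces a classifier $h_i$, and $\hat g$ is the majority vote. Let $v_i(x)$ count the members of $h_1,\dots,h_i$ that disagree with $g$ at $x$. Define
$$V_i(v)=\mathbb P\big(v+\mathrm{Bin}(I-i,\tfrac14)\ge I/2\big),\qquad w_i(x)=V_i(v_{i-1}(x)+1)-V_i(v_{i-1}(x)).$$
Then $w_i(x)\in[0,1]$, and it can be computed from $(x,g(x))$. In phase $i$, accept each example with probability $w_i(x_t)$. Obtain $h_i$ by running Algorithm 1 on the first $m$ accepted examples. If there are fewer than $m$, use a fixed classifier.

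*Reduction to one phase.* Let $x^*=x_{n+1}$. Since $V_{i-1}(v)=\frac14V_i(v+1)+\frac34V_i(v)$,
$$V_i(v_i(x))-V_{i-1}(v_{i-1}(x))=w_i(x)\big(\mathbf 1[h_i(x)\ne g(x)]-\tfrac14\big).$$
Moreover, $\mathbf 1[\hat g(x)\ne g(x)]\le V_I(v_I(x))$, and $V_0(0)\le e^{-I/8}\le\varepsilon/2$ by Hoeffding's inequality. It therefore suffices to prove, for each $i$, that
$$\mathbb E\Big[w_i(x^*)\big(\mathbf 1[h_i(x^*)\ne g(x^*)]-\tfrac14\big)\Big]\le\frac{48m}{n_0}. \tag{5}$$

Take the coupled inputs $\tilde x_t\sim\tilde P_t$ from Lemma 9. Let $s$ and $s'$ be the first and last times of phase $i$. Condition on $\mathcal G_s$ and on the pairs and random bits of the earlier phases. This fixes $g$ and $w=w_i$, and the properties in Lemma 9 continue to hold from time $s$ on.

Put $p_t=\tilde P_t(w)$ and $p=p_s=\mathbb E\,w(x^*)$. If $p\le48m/n_0$, the conditional version of (5) is immediate. Otherwise, define a probability measure $\mathbb Q$ by $d\mathbb Q/d\mathbb P=w(x^*)/p$. We must show that $\mathbb Q(h_i(x^*)\ne g(x^*))\le1/4$.

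Given the environment, $x^*$ is independent of the examples and random bits of the phase. Their law given the environment is therefore the same under $\mathbb Q$ as under $\mathbb P$.

*The accepted examples form a stream.* Run the phase on the inputs $\tilde x_t$ with the same random bits, and let $b_t$ indicate acceptance. Put $\mathcal G'_t=\sigma(\mathcal G_t,b_s,\dots,b_t)$ for $s\le t\le s'$. Under $\mathbb P$, the law of $x^*$ given $\mathcal G'_t$ is $\tilde P_t$. By Bayes' rule, its law under $\mathbb Q$ given $\mathcal G'_t$ is
$$P^w_t=w\tilde P_t/p_t .$$
This is also the law of $\tilde x_t$ given the environment and $b_t=1$.

For $l\le m$, let $\tau_l$ be the $l$-th acceptance time. If there is no such time, set $\tau_l=s'$ and supply a fictitious independent input from $P^w_{s'}$. The $\tau_l$ are bounded stopping times for $\mathcal G'$, so $P^w_{\tau_l}$ is the $\mathbb Q$-law of $x^*$ given $\mathcal G'_{\tau_l}$. Given the environment and all the $b_t$, these $m$ inputs and $x^*$ are independent.

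Under $\mathbb Q$, the $m$ inputs followed by $x^*$ thus form an independent stream with zero predictable drift. Its environment is $\mathcal G'_{\tau_1},\dots,\mathcal G'_{\tau_m},\sigma(\mathcal G_\infty,b_s,\dots,b_{s'})$. On this stream, Algorithm 1 errs at $x^*$ with $\mathbb Q$-probability at most $1/12$.

*Comparison with the actual run.* This run returns $h_i$ unless the coupling fails during the phase or fewer than $m$ inputs are accepted. The coupling fails with probability at most $n^2\Delta\le1/12$.

Let $\tau$ be the first time in the phase at which $p_\tau\le p/24$, with $\tau=\infty$ if there is none. Then
$$\mathbb Q(\tau<\infty)=\mathbb E\big[p_\tau\mathbf 1[\tau<\infty]\big]/p\le1/24 .$$
Given an environment with $\tau=\infty$, the number of acceptances is a sum of independent Bernoulli variables whose mean exceeds $n_0p/24>2m$. By Chebyshev's inequality, it is below $m$ with probability at most $2/m\le1/24$.

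The total error probability is at most $\frac1{12}+\frac1{12}+\frac1{24}+\frac1{24}=\frac14$, which proves (5). ∎

#### C.2. Aggregation

**Lemma 11.** *Let $D\ge1$ and $(D\Delta)^{1/3}\le\gamma\le1/2$. Put $n=\lceil\gamma/\Delta\rceil$ and $J=\lceil\log_2(1/\gamma)\rceil$. Suppose a randomized rule builds sets of classifiers $F_1,\dots,F_J$ from $x_1,\dots,x_n$, with $\ln|F_j|\le cDj$. Suppose also that on every stream, for every $\mathcal G_1$-measurable $g\in\mathcal H$, there are $\mathcal I_{n+1}$-measurable $g_j\in F_j$ with*
$$\mathbb E P_{n+1}(g_j\ne g)\le c\,2^{-j}.$$
*Then $e_{\rm ind}(\Delta)=O(\gamma)$, with a constant depending only on $c$.*

*Proof.* Since $\Delta\le\gamma$, we have
$$n\Delta\le2\gamma\le4\cdot2^{-J}. \tag{6}$$
Divide time into epochs of length $n$. Each epoch uses the sets built from the previous one, and predictions in the first epoch are arbitrary. We describe the epoch $n+1,\dots,2n$.

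Put $F_0=\{0\}$, $E_j=\{f-f':f\in F_j,\ f'\in F_{j-1}\}$ and $\eta_j=\gamma2^{j/2}/4\le1/4$. Each $\psi\in E_j$ starts with weight 1. At time $t$:

1. Let $q_t^j$ be the weighted mean of $\psi(x_t)$ over $E_j$, and let $q_t=\sum_{j=1}^Jq_t^j$.
2. Predict a random sign whose mean is $q_t$ clipped to $[-1,1]$. The error probability is at most $|q_t-y_t|/2$.
3. Put $\sigma_t=\mathrm{sign}(q_t-y_t)$. Multiply the weight of each $\psi\in E_j$ by $1-\eta_j\sigma_t\psi(x_t)$.

The total weight at level $j$ is multiplied by $1-\eta_j\sigma_tq_t^j\le\exp(-\eta_j\sigma_tq_t^j)$. Compare the final total with the weight of a single $\psi\in E_j$, using $\ln(1-a)\ge-a-a^2$ for $|a|\le1/2$. This gives
$$\sum_t\sigma_t\big(q_t^j-\psi(x_t)\big)\le\frac{\ln|E_j|}{\eta_j}+\eta_j\sum_t\psi(x_t)^2. \tag{7}$$

Choose a $\mathcal G_1$-measurable $g$ with $R_1(g)\le R_1^*+\gamma$. Put $g_0=0$ and $\psi_j=g_j-g_{j-1}$. By (1) and (6), throughout the epoch we have $\mathbb P(g_j(x_t)\ne g(x_t))=O(2^{-j})$, and hence $\mathbb E\,\psi_j(x_t)^2=O(2^{-j})$. By convexity,
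$$|q_t-y_t|-|g_J(x_t)-y_t|\le\sigma_t\big(q_t-g_J(x_t)\big)=\sum_j\sigma_t\big(q_t^j-\psi_j(x_t)\big).$$
By (7), the learner's average expected loss in the epoch exceeds that of $g_J$ by at most
$$\sum_{j=1}^JO\Big(\frac{Dj\,2^{-j/2}}{n\gamma}+\gamma2^{-j/2}\Big)=O\Big(\frac{D\Delta}{\gamma^2}+\gamma\Big)=O(\gamma).$$
At each step of the epoch, the expected loss of $g_J$ is at most $r_1+\gamma+2n\Delta+O(2^{-J})=r_1+O(\gamma)$.

In general, the average loss in epoch $i$ is at most $r_s+O(\gamma)$, where $s$ is the first time of epoch $i-1$. By (1), $r_s$ exceeds the average of $r_t$ over epoch $i-2$ by at most $n\Delta\le 2\gamma$. Summing over epochs proves the lemma. ∎

#### C.3. Upper bounds

Let $n_j=n(2^{-j})$ be the sample size in Lemma 10. Fix one draw of that rule's random bits. Run the rule on every labeling of $x_1,\dots,x_{n_j}$ by a member of $\mathcal H$, and let $F_j$ be the set of outputs. By (F2),
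$$\ln|F_j|\le d\ln(n_j+1)=O\big(d(j+\ln d)\big). \tag{8}$$
Let $g_j$ be the output for the labeling by $g$. Suppose that
$$12n_J^2\Delta\le1\qquad\text{and}\qquad n_J\le n. \tag{9}$$
Then Lemma 10, (1) and (6) give $\mathbb E P_t(g_j\ne g)\le5\cdot2^{-j}$ for all $j\le J$ and $n_j<t\le n+1$.

*Part (a).* Take $D=d\log_2(2d)$ and
$$\gamma=(D\Delta)^{1/3}+C_1d^4\sqrt\Delta\,\ln^2(1/\Delta),$$
where $C_1\ge1$ is a large universal constant. We may assume $\gamma\le1/2$, since otherwise the claim is trivial. As $\gamma\ge\sqrt\Delta$, we have $n_J=O(d^4\ln^2(1/\Delta)/\gamma)$. This is at most $(12\Delta)^{-1/2}$ when $C_1$ is large enough. Also $n\ge\Delta^{-1/2}$. So (9) holds, and Lemma 11 applies by (8).

*Part (b).* Take $D=d$ and $\gamma=(d\Delta)^{1/3}$. For fixed $d$, the size $n_J$ is $O(\Delta^{-1/3}\ln^2(1/\Delta))$, while $n$ has order $\Delta^{-2/3}$. So (9) holds for small $\Delta$.

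Let $j_0=\lceil\log_2(2d)\rceil$, which is at most $J$ for small $\Delta$. For $j\ge j_0$, the bound (8) is already $O(dj)$. It remains to replace the sets with $j<j_0$ by smaller ones.

Write $F=F_{j_0}$, and let $\beta=(n_{j_0}+1)^d\ge|F|$. Put $W=(\beta2^{j_0})^2$. Draw $\tau$ uniformly from the $W^2$ integers following $n_{j_0}+W$. The numbers $n_{j_0}$ and $W$ depend only on $d$, so for small $\Delta$ we have $\tau\le n$ and $W^2\Delta\le1$. Let $\hat\rho(f,f')$ be the fraction of $x_{\tau-W},\dots,x_{\tau-1}$ on which $f$ and $f'$ disagree.

We first show that $\hat\rho$ estimates disagreement under $P_\tau$ uniformly on $F$. Condition on the inputs and random bits that determine $F$. Fix $f,f'\in F$, and put $X_t=P_t(f\ne f')$. By (1), for $n_{j_0}<s\le t$,
$$\mathbb E(X_t-X_s)^2=\mathbb EX_t^2-\mathbb EX_s^2-2\,\mathbb E[X_s(X_t-X_s)]\le\mathbb EX_t^2-\mathbb EX_s^2+2(t-s)\Delta .$$
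Averaging over $\tau$ telescopes the difference of second moments. For $1\le i\le W$, this gives
$$\mathbb E(X_\tau-X_{\tau-i})^2\le\frac i{W^2}+2i\Delta\le\frac3W .$$
By conditional independence, $\hat\rho(f,f')$ differs from $\frac1W\sum_{i=1}^WX_{\tau-i}$ with mean square at most $1/(4W)$. Hence $\mathbb E(\hat\rho(f,f')-X_\tau)^2\le7/W$. Summing over at most $\beta^2$ pairs,
$$\mathbb E\max_{f,f'\in F}\big|\hat\rho(f,f')-P_\tau(f\ne f')\big|\le\beta\sqrt{7/W}\le3\cdot2^{-j_0}. \tag{10}$$

For $j<j_0$, take a $2^{-j}$-cover of $\mathcal H$ under $\hat\rho$ as in (F2). Replace each of its elements by a $\hat\rho$-nearest member of $F$. The resulting set $F'_j$ has $\ln|F'_j|=O(dj)$.

Let $h$ be a cover element within $2^{-j}$ of $g$, and let $g'_j$ be its replacement. Since $g_{j_0}\in F$,
$$\hat\rho(g'_j,g_{j_0})\le2\hat\rho(h,g_{j_0})\le2\cdot2^{-j}+2\hat\rho(g,g_{j_0}).$$
Both $\mathbb E\hat\rho(g,g_{j_0})$ and $\mathbb E P_\tau(g\ne g_{j_0})$ are at most $5\cdot2^{-j_0}$. With (10), this gives $\mathbb E P_\tau(g'_j\ne g)=O(2^{-j})$. The classifier $g'_j$ is determined before $x_\tau$ is drawn, so (1) and (6) give a bound of the same order under $P_{n+1}$. Lemma 11 now applies with $D=d$ and a universal $c$.

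#### C.4. Lower bounds

We use the standard biased-coin construction. Take $d'\ge1$ shattered points with $d'\Delta\le1$. Put $\gamma=(d'\Delta)^{1/3}/2\le1/2$ and $q=\Delta/\gamma$. Since $\Delta\le1/3$, we have $q\le1$.

Inputs are uniform on these points. The label of point $i$ equals $\vartheta_i$ with probability $(1+\gamma)/2$. The vector $\vartheta$ starts uniform on $\{\pm1\}^{d'}$ and is redrawn with probability $q$ at each step. Any two of these distributions are within $\gamma$ in total variation. The stream is therefore independent, with predictable drift at most $q\gamma=\Delta$.

Reveal the times of the redraws to the learner, and let $a$ be the number of examples seen since the last one. Then $\mathbb Ea\le1/q$. With the other coordinates fixed, the Kullback–Leibler divergence between the laws of these examples under $\vartheta_i=1$ and $\vartheta_i=-1$ is
$$\frac a{d'}\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{3a\gamma^2}{d'} .$$
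By Pinsker's and Jensen's inequalities, the prediction at point $i$ differs from $\vartheta_i$ with probability at least
$$\tfrac12\Big(1-\sqrt{3\gamma^2/(2qd')}\Big)=\tfrac12\Big(1-\sqrt{3/16}\Big)\ge\tfrac14 .$$
Such a prediction has excess loss $\gamma$, so $e_{\rm ind}(\Delta)\ge(d'\Delta)^{1/3}/8$. Taking $d'=d$ completes part (b). Taking $d'=\lfloor1/\Delta\rfloor$, for which $d'\Delta\ge2/3$, proves part (c). ∎

### D. Proof of Theorem 7

*Finite dimension.* Independent streams are streams, so the lower bound follows from Section C.4 with $d'=1$.

For the upper bound, restart the learner of (F3) every $n=\lceil(L/\Delta^2)^{1/3}\rceil$ steps. In a block starting at time $s$, compare it with an $\mathcal I_s$-measurable near-minimizer of $R_s$. By (1), its average expected loss is at most $r_s+n\Delta+O(\sqrt{L/n})$. Again by (1), $r_s$ exceeds the average of $r_t$ over the previous block by at most $n\Delta$. The tracking error is therefore $O(n\Delta+\sqrt{L/n})=O((L\Delta)^{1/3})$.

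*Infinite dimension.* Put $q=\Delta/2$. Fix an integer $N$ and positive integers $M_1,\dots,M_N$ with $M_{a+1}\le qM_a$. Take a tree as in Section 2.3, of depth $M=\sum_aM_a$.

The stream resets at time 1, and afterwards with probability $q$ after each step. A reset draws a uniformly random root-to-leaf path $(x^1,y^1),\dots,(x^M,y^M)$, and sets the position to $u=0$ and the age to $a=1$.

At age $a\le N$, the stream draws $U_a$ uniformly from $\{1,\dots,M_a\}$, moves the position to $u+U_a$, emits the example at that position, and increases the age. Thus $\mathcal D_t$ is uniform on the next $M_a$ examples of the path. At ages above $N$, the stream keeps the distribution it used at age $N$. The history $\mathcal I_t$ contains the paths and resets up to time $t$, and the increments drawn before time $t$.

Suppose $a<N$. If there is no reset, the example at time $t+1$ has index $u+U_a+U_{a+1}$. Shifting a uniform variable on $M_a$ consecutive integers by at most $M_{a+1}$ changes its law by at most $M_{a+1}/M_a\le q$ in total variation. At ages $a\ge N$, the distribution does not change without a reset. Resets contribute at most another $q$, so the predictable drift is at most $\Delta$.

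Every path agrees with a member of $\mathcal H$, so $r_t=0$. The labels along a path are independent fair signs, and they are independent of the increments and resets. At ages up to $N$, the position strictly increases. If the current position is $v$, then, given the increments, $y^1,\dots,y^{v-1}$ determine both $x^v$ and every earlier example since the last reset. So $y^v$ is a fair sign given everything the learner has seen, and the learner errs with probability $1/2$.

The age exceeds $N$ with probability at most $(1-q)^N$. Every learner therefore has tracking error at least $\frac12\big(1-(1-q)^N\big)$ on this stream. Letting $N\to\infty$ gives $e_{\rm all}(\Delta)\ge1/2$, and predicting by a fair coin attains this value. ∎
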